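# The Exact Value of High-Dimensional Contextual Information in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence best-arm identification in which a context is revealed before each draw and the best arm is the one with the largest marginal mean. Existing optimality results fix the model and send the error rate to zero, so learning how rewards depend on contexts costs nothing. We determine the sample complexity when this cost is of leading order. There are $K$ arms, the rewards are jointly Gaussian with a $d$-dimensional context, all regression coefficients and noise variances are unknown, and $d$ is comparable to the number of draws. First, we prove a lower bound whose constant is given by a finite-dimensional Hamiltonian system. Then, we construct a $\delta$-PAC strategy that attains it. Both results follow from a description of the best information matrices that adaptive sampling can produce. For two arms with a common coefficient and variance, the constant is an explicit one-dimensional variational formula, and every fixed context-dependent allocation collects strictly less information than the optimal rule.

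## 1 Introduction

This paper asks how much contextual information is worth in best-arm identification (BAI) when its relation to the rewards has to be learned during the experiment. Kato and Ariu (2021) showed that contexts speed up the identification of the best marginal mean. In their Gaussian model, which has two arms, a scalar context and known covariances, conditional variances replace marginal variances in the sample complexity. They left open how this gain relates to semiparametric inference and to James–Stein shrinkage.

If the model is fixed and the error rate tends to zero, a negligible fraction of the sample suffices to learn the covariances. That limit makes every additional covariate look useful and free. It does not describe experiments whose number of covariates is comparable to their size. We solve the Gaussian problem in that regime.

The setting is as follows. In round $i=1,2,\dots$, the agent observes $X_i\sim\mathcal N(0,I_d)$, draws $A_i\in[K]$, and receives
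$$R_i=\mu_{A_i}+\beta_{A_i}^\top X_i+\sigma_{A_i}\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,1).$$
Contexts and noises are independent. Any known nondegenerate Gaussian context distribution reduces to this one by whitening. An instance is $(\mu,B,\sigma)$ with $B=(\beta_1,\dots,\beta_K)$, and all of it is unknown. Let $\Omega_d$ be the set of instances with positive $\sigma_a$ and a unique best arm $a^*=\arg\max_a\mu_a$. A strategy has a possibly randomized sampling rule, a stopping time $\tau$ and a decision $\hat a$.

**Definition 1.1.** A strategy is $\delta$-PAC if $\mathbb P(\tau<\infty)=1$ and $\mathbb P(\hat a\ne a^*)\le\delta$ on every instance of $\Omega_d$.

Write $L=\log(1/\delta)$. We fix $K$, $\sigma$, a positive semidefinite $K\times K$ matrix $\Gamma$, and $\theta\in\mathbb R^K$ with a unique largest entry. We then let
$$L\to\infty,\qquad L/d\to0,\qquad B^\top B=\Gamma,\qquad \mu=\theta\sqrt{2L/d}. \tag{1}$$
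The gaps are small, and they are scaled so that the number of draws is of order $d$. The matrix $\Gamma$ is the covariance of the conditional mean rewards. No sparsity is assumed.

**Main results.** First, we show that the optimal sample complexity in regime (1) is $(\alpha^\star+o(1))d$, where $\alpha^\star$ is determined by ordinary differential equations whose dimension depends only on $K$. The lower bound holds at every instance, on average over rotations of $B$ (Theorem 2.1). One strategy, which knows none of the parameters, attains it (Theorems 5.1 and 5.2).

Second, we determine the entire frontier of information matrices under adaptive sampling (Theorem 4.1). It is attained by biased coins driven by a ridge regression whose penalty changes over time.

Third, we solve the two-armed problem with a common coefficient and variance explicitly (Section 3). When $n/d$ is large, any fixed allocation loses at least about $d$ of its $n$ observations to the unknown coefficient. The optimal rule loses about $(\pi/8)d^2/n$.

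**Organization.** Section 2 states the lower bound, and Section 3 treats two arms. Section 4 describes optimal allocation. Section 5 gives the strategy. All proofs are in the appendices.

**Related work.** Kaufmann et al. (2016) and Garivier and Kaufmann (2016) found the asymptotic complexity of BAI without contexts. Russac et al. (2021) treat finitely many subpopulations. Cho and Kallus (2026) allow general contexts under an asymptotic error guarantee, and Degenne and Serré (2026) find the limiting constant for general dominated bandit models. These results keep the model fixed. Our average over rotations is analogous to the average over arm permutations in Simchowitz et al. (2017).

In semiparametric theory, the efficiency bound of a design depends only on its average propensity score (Hahn et al., 2011; Armstrong, 2022; Li and Simchi-Levi, 2026). Section 3 shows that optimizing a propensity score no longer suffices when $d$ is proportional to $n$. In that regime, Dicker (2016) proved minimaxity of ridge regression over spheres, and Wager et al. (2016) analyzed ridge adjustment under randomization.

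Regression-based sequential allocation goes back to Atkinson (1982). The closest work is Bhat et al. (2020), who give a dynamic program for two arms, a common coefficient and least squares. Their program replaces the sample covariance by the population covariance, which is accurate for $d\ll n$. Harshaw et al. (2024) connect offline balancing to ridge regression. Cytrynbaum (2026) and Tao and Zhang (2026) study balance in growing dimension. Fiedler et al. (2026) find the mean-field limit of online $\ell^\infty$ vector balancing. To our knowledge, neither the optimal sequential design nor the sample complexity was known in regime (1).

Two ideas in the proofs come from elsewhere. Chen and Mourrat (2025) represent nonconvex spin-glass free energies by critical points of a Hamilton–Jacobi functional. Our selection of a critical point by a minimax argument follows the construction of variational solutions of Hamilton–Jacobi equations (Chaperon, 1991).

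## 2 Lower Bound with High-Dimensional Contexts

After $n$ rounds, let $Z$ be the matrix with rows $z_{A_i}^\top$. Here $r=K$, and $z_a=e_a\in\mathbb R^r$ is the $a$-th unit vector. Define
$$(\Sigma_n)_{ij}=\sigma_{A_i}^2\mathbb 1[i=j]+\Gamma_{A_iA_j}\frac{X_i^\top X_j}{d},\qquad M_n=\frac1dZ^\top\Sigma_n^{-1}Z .$$
The matrix $dM_n$ is the observed information about $\mu$ when the rows of $B$ are independent $\mathcal N(0,\Gamma/d)$ vectors. Let $\mathrm{Alt}(\theta)$ be the set of vectors with a unique largest entry at an arm other than $a^*$. Put
$$D(M,\theta)=\inf_{\theta'\in\mathrm{Alt}(\theta)}(\theta-\theta')^\top M(\theta-\theta')=\min_{b\ne a^*}\frac{(\theta_{a^*}-\theta_b)^2}{(e_{a^*}-e_b)^\top M^{-1}(e_{a^*}-e_b)},$$
where the second expression holds for $M\succ0$.

In the classical theory, one maximizes $D$ over diagonal matrices indexed by sampling proportions. Here the relevant matrices come from a Hamiltonian system.

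Choose $\gamma_a\in\mathbb R^q$, with $q\le K$, such that $\gamma_a^\top\gamma_b=\Gamma_{ab}$. Let $p=qr$ and $P_a=\gamma_a^\top\otimes I_r$. We work in $\mathrm{Sym}_r\times\mathrm{Sym}_p\times\mathbb R^K$ with its Euclidean inner product, where $\mathrm{Sym}_r$ is the space of symmetric $r\times r$ matrices.

- A *multiplier* is a point $\lambda=(Q,\kappa,\nu)$ with $Q\succ0$ and $\kappa\succ0$.
- A *state* is a point $y=(S,v,N)$ with $v\succeq0$ and $N\ge0$.

Given these, let $g\succ0$ be the unique solution of
$$g^{-1}=\kappa+\sum_aN_aP_a^\top E_aP_a,\qquad E_a=\big(\sigma_a^2Q^{-1}+P_agP_a^\top\big)^{-1}. \tag{2}$$
Define
$$f_a(\lambda,N,m)=\nu_a+(z_a-P_am)^\top E_a(z_a-P_am),\qquad H(\lambda,y)=\mathbb E_{m\sim\mathcal N(0,v)}\log\sum_ae^{f_a(\lambda,N,m)}. \tag{3}$$
Let $\iota Q=(Q,I_q\otimes Q,0)$, and let $\iota^*$ be the adjoint of $\iota$. Consider the $C^1$ paths of multipliers and states on $[0,\alpha]$ that solve
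$$y'=\nabla_\lambda H,\qquad \lambda'=-\nabla_yH,\qquad y(0)=0,\qquad \lambda(\alpha)=\iota Q\ \text{ for some }Q\succ0. \tag{4}$$
Let $\mathcal M(\alpha)$ be the set of matrices $\iota^*y(\alpha)$ obtained from these solutions. Finally, set
$$\Psi(\alpha)=\sup_{M\in\mathcal M(\alpha)}D(M,\theta),\qquad \alpha^\star=\alpha^\star(\theta,\Gamma,\sigma)=\inf\{\alpha>0:\Psi(\alpha)>1\}.$$

**Theorem 2.1.** *Let $U$ be a uniformly random $d\times d$ orthogonal matrix. In regime (1), every sequence of $\delta$-PAC strategies satisfies $\mathbb E_U\mathbb P_{\mu,UB,\sigma}(\tau\le\alpha d)\to0$ for each $\alpha<\alpha^\star$. In particular,*
$$\liminf\ \mathbb E_U\mathbb E_{\mu,UB,\sigma}[\tau]/d\ \ge\ \alpha^\star .$$

The average over $U$ excludes the advantage of a strategy that has the true $B$ built into it.

**Efficiency gain.** Let $\bar\sigma_a^2=\sigma_a^2+\Gamma_{aa}$ be the marginal reward variances. Define
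$$\alpha_\sigma^{-1}=\max_wD\big(\mathrm{diag}(w_a/\sigma_a^2),\theta\big),$$
where $w$ ranges over probability vectors, and define $\alpha_{\bar\sigma}$ in the same way. Then $d\alpha_{\bar\sigma}$ is the classical complexity without contexts, and $d\alpha_\sigma$ is the complexity when $B$ is known. For two arms, $d\alpha_\sigma=2(\sigma_1+\sigma_2)^2L/(\mu_1-\mu_2)^2$, the value found by Kato and Ariu. These two values are the extremes of $\alpha^\star$.

**Proposition 2.2.** *We have $\alpha_\sigma\le\alpha^\star\le\alpha_{\bar\sigma}$. If $\theta$ is replaced by $b\theta$, then $\alpha^\star/\alpha_\sigma\to1$ as $b\downarrow0$, and $\alpha^\star/\alpha_{\bar\sigma}\to1$ as $b\to\infty$.*

Appendix C proves both results.

## 3 Two-Armed Gaussian Bandits with a Common Coefficient

Let $K=2$, $\beta_1=\beta_2=\beta\neq0$ and $\sigma_1=\sigma_2=\sigma$. Let $\rho^2=|\beta|^2/(\sigma^2+|\beta|^2)$ be the share of variance explained by the context. Let $u_\alpha$ be the unique root in $(0,\min\{1,1/\alpha\})$ of
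$$(1-u)(1-\alpha u)=\frac{1-\rho^2}{\rho^2}\,u .$$

**Theorem 3.1.** *In this model $\Psi(\alpha)=(\theta_1-\theta_2)^2\,\mathcal I(\alpha)/(4\sigma^2)$, where*
$$\mathcal I(\alpha)=\inf_u\int_0^\alpha\left[1-u+\frac2\pi\,\frac{u^2(1-u)^2}{(1-tu^2)\,u'}\right]dt. \tag{5}$$
*The infimum is over positive $C^1$ functions $u(t)$ with $u'>0$ and $u(\alpha)=u_\alpha$.*

Thus $\alpha d$ optimally allocated draws are worth $\mathcal I(\alpha)d$ draws of an agent who knows $\beta$. We compare this with a *fixed allocation*, which draws arm $a$ with a probability $w_{a,X_i}$ that depends only on the current context. The function $w$ may depend on $d$.

**Proposition 3.2.**

(i) *For $n=\lfloor\alpha d\rfloor$, every fixed allocation satisfies*
$$\sigma^2\,\mathbb E\big[(e_1-e_2)^\top M_n(e_1-e_2)\big]\le\alpha(1-u_\alpha)+o(1),$$
*with asymptotic equality for a fair coin.*

(ii) *For all $\alpha>0$, we have $\alpha(1-u_\alpha)<\mathcal I(\alpha)<\alpha$.*

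(iii) *As $\alpha\to\infty$, $\mathcal I(\alpha)=\alpha-(\pi/8+o(1))/\alpha$. As $\alpha\to0$,*
$$\mathcal I(\alpha)=(1-\rho^2)\,\alpha\left[1+\tfrac43\sqrt{2/\pi}\,\rho^2\sqrt\alpha+o(\sqrt\alpha)\right].$$

For large $\alpha$, we have $\alpha(1-u_\alpha)=\alpha-1+o(1)$, which gives the comparison in the introduction. For small $\alpha$, the coefficient can hardly be learned, and a fixed allocation gains a relative amount $O(\alpha)$ from the contexts. Adaptive allocation gains order $\sqrt\alpha$. The proofs are in Appendix D.

## 4 Optimal Allocation

System (4) describes a ridge regression of the *arm labels* on the contexts. For a multiplier $\lambda$, let
$$F_n(\lambda)=\min_{W\in\mathbb R^{d\times p}}\ \frac1d\sum_{i\le n}\left(\frac{\xi_i^\top Q\xi_i}{\sigma_{A_i}^2}+\nu_{A_i}\right)+\mathrm{tr}(\kappa W^\top W),\qquad \xi_i=z_{A_i}-P_{A_i}W^\top X_i .$$
Let $W_n(\lambda)$ be the minimizer, and let $N_a(n)=\#\{i\le n:A_i=a\}/d$.

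Given a solution of (4), write $\lambda_i=\lambda(i/d)$. The *ridge coin* of this solution draws $A_{i+1}=a$ with probability proportional to
$$\exp f_a\big(\lambda_i,\ N(i),\ W_i(\lambda_i)^\top X_{i+1}\big).$$
It favors the arm whose label is worst predicted from the current context. It does not use the rewards. It is also unchanged if all contexts are rotated by the same orthogonal matrix.

**Theorem 4.1.** *Let $n=\lfloor\alpha d\rfloor$ and $d\to\infty$.*

(i) *Under the ridge coin of any solution of (4), $M_n\to\iota^*y(\alpha)$ in probability.*

(ii) *For every $\epsilon>0$, uniformly over all sampling rules,*
$$\mathbb P\big(M_n\preceq M+\epsilon I\ \text{ for some }M\in\mathcal M(\alpha)\big)\to1 .$$

Ridge coins are therefore asymptotically optimal for every continuous increasing function of $M_n$, and not only for BAI. The theorem also shows that $\Psi$ does not depend on the choice of the vectors $\gamma_a$.

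**Proof sketch.** Under any rule, $F_{\lfloor td\rfloor}(\lambda)$ approximately satisfies $\partial_tF\le H(\lambda,\nabla F)$. After an entropy correction, the ridge coin gives equality along its own path $\lambda(t)$. Comparing this path with nearby paths identifies $\nabla F$ and proves (i). For (ii), convex duality is unavailable, because $H$ need not be concave in $y$. We use a linking argument to produce a solution of (4) that dominates the given rule. The details are in Appendix B.

## 5 Ridge-and-Stop Algorithm

The strategy has the two-stage form of Kiefer and Sacks (1963), followed by a fallback. It depends only on $K$, $d$ and $\delta$. Let $c_K>0$ be a sufficiently small constant. If $L\notin[1,c_Kd]$, only the fallback is run.

### 5.1 Sampling Rule

**Pilot.** Let $n_0=\lceil d\max\{(L/d)^{1/4},L^{-1/4}\}\rceil$. Draw each arm $4n_0$ times in a fixed order. Let $\hat\theta_a$ be $\sqrt{d/(2L)}$ times the sample mean of arm $a$.

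Pair the observations of each arm and divide their differences by $\sqrt2$. This gives $2n_0$ independent centered pairs $(\tilde X,\tilde R)$. Let $s_a^2$ be the average of $\tilde R^2$. Let $b_a$ and $b_a'$ be the averages of $\tilde X\tilde R$ over the two halves. We use inflated moment estimators, similar to those of Dicker (2014):
$$\tilde\Gamma_{ac}=\tfrac12(b_a^\top b_c'+b_c^\top b_a'),\qquad \hat\Gamma=\tilde\Gamma+\hat\epsilon I,\qquad \hat\sigma_a^2=s_a^2-\tilde\Gamma_{aa}+\hat\epsilon,$$
where $\hat\epsilon=(L/d)^{1/5}\max_as_a^2$. Write $\omega=(\theta,\Gamma,\sigma^2)$ and $\hat\omega=(\hat\theta,\hat\Gamma,\hat\sigma^2)$.

**Main stage.** A *plan* consists of a horizon $\alpha_j$, a ridge coin, a relatively open set $\mathcal U_j$ of parameters, and a margin $\eta_j>0$. Under this coin we require
$$p_j(d):=\mathbb P\Big(\inf_{\omega\in\mathcal U_j}D\big(M_{\lfloor\alpha_jd\rfloor}(\Gamma,\sigma),\theta\big)<1+\eta_j\Big)\to0\qquad(d\to\infty).$$
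Lemma E.1 provides a countable list of plans such that $\inf\{\alpha_j:\omega\in\mathcal U_j\}\le\alpha^\star(\omega)$ for every $\omega$.

Let $j_{\max}\le L$ be the largest integer such that all $j\le j_{\max}$ satisfy
$$p_j(d)\le1/j_{\max},\qquad \eta_j\ge L^{-1/4},\qquad \alpha_j\le L.$$
Among the plans $j\le j_{\max}$ with $\hat\omega\in\mathcal U_j$, run one with the smallest horizon for $\lfloor\alpha_jd\rfloor$ fresh rounds. If there is none, go to the fallback.

### 5.2 Threshold in the Stopping Rule

Compute $\hat\Sigma$ and $\hat M$ from the main-stage data, using $(\hat\Gamma,\hat\sigma)$ in place of $(\Gamma,\sigma)$. If $\hat M\succ0$, put
$$\hat\mu=(d\hat M)^{-1}Z^\top\hat\Sigma^{-1}R,\qquad V_{ab}=(e_a-e_b)^\top(d\hat M)^{-1}(e_a-e_b).$$
The vector $\hat\mu$ consists of the intercepts in a regression whose slopes are shrunk by an estimated amount. This is the empirical Bayes form of James–Stein shrinkage. Stop and recommend $a$ if
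$$\hat\mu_a-\hat\mu_b>\sqrt{\frac{2V_{ab}\log(3K/\delta)}{1-(K+1)/d}}\qquad\text{for all }b\ne a. \tag{6}$$

Otherwise run the **fallback**. In phase $j=1,2,\dots$, draw each arm $2^jd$ fresh times in a fixed order. Stop when some arm beats every other in a one-sided paired $t$-test of level $\delta/(3K2^j)$, and recommend that arm.

**Theorem 5.1.** *Ridge-and-Stop is $\delta$-PAC for all $d\geq1$ and $\delta\in(0,1)$.*

### 5.3 Sample Complexity Analysis

**Theorem 5.2.** *In regime (1), Ridge-and-Stop satisfies*
$$\limsup\ \sup_{B:\,B^\top B=\Gamma}\ \mathbb E_{\mu,B,\sigma}[\tau]/d\ \le\ \alpha^\star .$$

This matches Theorem 2.1. Both proofs are in Appendix E.

## 6 Conclusion

We determined the sample complexity of Gaussian contextual BAI when the dimension is comparable to the sample size. In this model, the result answers the question of Kato and Ariu. Their bound is the semiparametric limit $d/n\to0$. At positive $d/n$, the optimum is attained by using shrinkage both in the estimator and in the sampling rule.

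The theorems assume a known Gaussian context distribution, linear conditional means and small gaps. In general $\alpha^\star$ is given by a boundary value problem rather than a closed form. The list of plans proves attainability and is not tuned for finite samples. Whether the same constant holds for non-Gaussian contexts remains open.

## A Notation and Preliminary Lemmas

Let $\mathcal G_i$ be the history through round $i$. The only property of a sampling rule that we use is that $X_{i+1}$ is independent of $\mathcal G_i$. Constants $c,C>0$ do not depend on $d$ or on the rule. "With high probability" (w.h.p.) means with probability tending to one. This phrase and $o_P(1)$ are uniform over rules. Lemmas A.1–A.4 and Appendix B hold for arbitrary $r$ and $z_a\in\mathbb R^r$. Appendix D uses them with $r=1$.

Let $X$ have rows $X_i^\top$. For $n\le\alpha d$, we have $\|X\|^2\le Cd$ w.h.p. Entrywise multiplication by a positive semidefinite matrix preserves the semidefinite order. It also multiplies operator norms by at most the largest diagonal entry of that matrix. Hence $M_n$ is bounded, and for $z_a=e_a$, w.h.p.,
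$$c\,\mathrm{diag}(N_a(n))\preceq M_n\preceq\mathrm{diag}(N_a(n)/\sigma_a^2). \tag{7}$$

**Lemma A.1.** *Equation (2) has a unique positive definite solution, and $H$ is smooth up to the boundary of the set of states. Moreover:*

(a) *$\nabla_\nu H$ is a probability vector, and $0\le H-\langle\lambda,\nabla_\lambda H\rangle\le\log K$.*

(b) *$\nabla_QH$, $\nabla_\kappa H$ and $\nabla_vH$ are positive semidefinite.*

(c) *If $c_0I\preceq Q\preceq C_0I$ and $\kappa\succeq c_0I$, then $|\nabla H|\le C(1+\mathrm{tr}\,v)$, where $C$ depends on $(\lambda,y)$ only through $c_0$ and $C_0$.*

*Proof.* Equation (2) is a matrix Dyson equation (compare Helton et al., 2007). Write it as $g=\mathcal T(g)$. The map $\mathcal T$ is increasing and preserves $\{0\preceq g\preceq\kappa^{-1}\}$. Brouwer's theorem gives a fixed point, which is positive definite.

Since $\kappa\succ0$, we have $\mathcal T(bg)\prec b\mathcal T(g)$ for $b>1$. Suppose that $g,\tilde g$ are fixed points and that the least $b$ with $\tilde g\preceq bg$ exceeds one. Then $\tilde g\preceq\mathcal T(bg)\prec bg$, a contradiction. Uniqueness follows by symmetry.

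At the fixed point, the derivative
$$\mathcal T'[x]=g\Big(\sum_aN_aP_a^\top E_aP_a\,x\,P_a^\top E_aP_a\Big)g$$
is a positive map. Since $P_agP_a^\top\preceq E_a^{-1}$, it satisfies $\mathcal T'[g]\preceq g-g\kappa g\prec g$. So its spectral radius is below one, and $(\mathrm{id}-\mathcal T')^{-1}$ is a positive map. By the implicit function theorem, $g$ is smooth and decreasing in $(Q,\kappa)$. Hence $E_a$ is increasing in $(Q,\kappa)$. By uniqueness, $f_a$ is homogeneous of degree one in $\lambda$.

Let $\psi=\log\sum_ae^{f_a}$. The Gaussian identity $\nabla_v\mathbb E\psi=\frac12\mathbb E\nabla_m^2\psi$, applied repeatedly, gives smoothness. By Euler's identity, $H-\langle\lambda,\nabla_\lambda H\rangle$ is the expected entropy of $(e^{f_a-\psi})_a$. This gives (a). Part (b) follows from monotonicity of $E_a$ and convexity of $\psi$ in $m$.

For (c), note that $E_a\preceq Q/\sigma_a^2$. Thus $\|\nabla_m^2\psi\|\le C(1+|m|^2)$, which bounds $\nabla_vH$. Euler's identity gives
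$$\mathrm{tr}(Q\nabla_QH)+\mathrm{tr}(\kappa\nabla_\kappa H)\le C(1+\mathrm{tr}\,v),$$
which bounds $\nabla_QH$ and $\nabla_\kappa H$ by (b). Finally, differentiating (2) gives $\partial_{N_a}H=\mathrm{tr}(P_a^\top E_aP_a\nabla_\kappa H)$. ∎

**Lemma A.2.** *With $W=W_n(\lambda)$,*
$$\nabla F_n(\lambda)=\Big(\frac1d\sum_{i\le n}\frac{\xi_i\xi_i^\top}{\sigma_{A_i}^2},\ W^\top W,\ N(n)\Big),\qquad \|W\|_F^2\le C\|Q\|\,\|\kappa^{-1}\|\,\frac nd .$$
*For $n\le\alpha d$, $\nabla F_n$ is bounded and Lipschitz on compact sets of multipliers, uniformly in $d$ and the data. Also,*
$$F_n(\iota Q)=\mathrm{tr}(QM_n),\qquad \iota^*\nabla F_n(\iota Q)=M_n. \tag{8}$$

*Proof.* Apart from the term $\nu^\top N(n)$, $F_n$ is the minimum of a quadratic form in the vector $\big((\xi_i/(\sigma_{A_i}\sqrt d))_i,W\big)$ over an affine subspace. The form is linear in $(Q,\kappa)$, and its eigenvalues lie in $[c,C]$. Comparison with $W=0$ bounds the minimizer. Subtracting the first-order conditions at $\lambda$ and $\tilde\lambda$ shows that the minimizers differ by at most $C|\lambda-\tilde\lambda|$. The envelope theorem now gives the claims on $\nabla F_n$.

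At $\lambda=\iota Q$, the problem separates along an orthonormal eigenbasis of $Q$. An eigenvector $x$ contributes its eigenvalue times
$$\min_{\tilde W\in\mathbb R^{d\times q}}\ \frac1d\sum_i\frac{(x^\top z_{A_i}-X_i^\top\tilde W\gamma_{A_i})^2}{\sigma_{A_i}^2}+\|\tilde W\|_F^2=x^\top M_nx,$$
by the Woodbury identity. This is the first identity in (8). Differentiating in $Q$ gives the second. ∎

Let
$$G_i=\Big(\kappa\otimes I_d+\frac1d\sum_{j\le i}\sigma_{A_j}^{-2}P_{A_j}^\top QP_{A_j}\otimes X_jX_j^\top\Big)^{-1},\qquad \hat g_i=\frac1d(I_p\otimes X_{i+1})^\top G_i(I_p\otimes X_{i+1}).$$

**Lemma A.3.** *We have $\hat g_i-g(\lambda,N(i))\to0$ in probability. The convergence is uniform over rules, over $i\le\alpha d$, and over deterministic $\lambda$ in a compact set.*

*Proof.* Let $\bar g$ be the $p\times p$ matrix of normalized traces of the $d\times d$ blocks of $G_i$. Since $\|G_i\|\le C$ and $X_{i+1}$ is independent of $G_i$, we have $\mathbb E|\hat g_i-\bar g|^2\le C/d$.

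First fix a deterministic sequence of arms. Let $\hat g^{(j)}$ be defined like $\hat g_i$, but with the $j$-th term removed from $G_i^{-1}$ and with $X_j$ in place of $X_{i+1}$. Removing a term changes $\bar g$ by $O(1/d)$, so $\mathbb E|\hat g^{(j)}-\bar g|^2\le C/d$. Take normalized block traces in $G_iG_i^{-1}=I$, and apply the Woodbury identity to each term. Regarding $E_a$ as a function of $g$, we get
$$I_p=\bar g\kappa+\frac1d\sum_{j\le i}\hat g^{(j)}P_{A_j}^\top E_{A_j}(\hat g^{(j)})P_{A_j}=\bar g\Big(\kappa+\sum_aN_a(i)P_a^\top E_a(\bar g)P_a\Big)+O_{L^1}(d^{-1/2}).$$
Compactness and uniqueness in (2) give $\mathbb E|\bar g-g|\to0$, uniformly over sequences of arms.

Now write $G_i=(\kappa\otimes I+Y^\top Y)^{-1}$. Here $Y$ is linear in $X$, and $\|Y\|_F\le C\|X\|_F/\sqrt d$. Since $\|YG_i\|\le C$, each entry of $\bar g$ is $C/\sqrt d$-Lipschitz in $Y$ for the Frobenius norm. It is therefore $C/d$-Lipschitz in $X$. Gaussian concentration gives
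$$\mathbb P(|\bar g-\mathbb E\bar g|>\epsilon)\le Ce^{-c\epsilon^2d^2}.$$
A union bound over the at most $K^{\alpha d}$ sequences covers every adaptive rule. ∎

**Lemma A.4.** *Let $\lambda(t)$ be a deterministic $C^1$ path of multipliers on $[0,\alpha]$. Put $\lambda_i=\lambda(i/d)$, $\hat y_i=\nabla F_i(\lambda_i)$, and*
$$h_i=\mathbb E\big[f_{A_{i+1}}\big(\lambda_i,N(i),W_i(\lambda_i)^\top X_{i+1}\big)\,\big|\,\mathcal G_i\big].$$
*Then $|h_i|\le C$, and simultaneously for all $n\le\alpha d$,*
$$F_n(\lambda_n)=\frac1d\sum_{i<n}\big(h_i+\langle\lambda'(i/d),\hat y_i\rangle\big)+o_P(1). \tag{9}$$
*Let $\mathrm{ent}_i\ge0$ be the entropy of the law of $A_{i+1}$ given $(\mathcal G_i,X_{i+1})$, averaged over $X_{i+1}$. Then*
$$h_i+\mathrm{ent}_i\le H(\lambda_i,\hat y_i), \tag{10}$$
*with equality if the rule is the ridge coin of this path.*

*Proof.* Let $a=A_{i+1}$ and $\xi=z_a-P_aW_i(\lambda_i)^\top X_{i+1}$. The recursive least squares identity is
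$$d\big(F_{i+1}(\lambda_i)-F_i(\lambda_i)\big)=\nu_a+\xi^\top\big(\sigma_a^2Q^{-1}+P_a\hat g_iP_a^\top\big)^{-1}\xi .$$
The inverse is bounded, and it is Lipschitz in $\hat g_i$. All moments of $\xi$ are bounded, by Lemma A.2. So by Lemma A.3, replacing $\hat g_i$ by $g$ changes the right side by $o(1)$ in $L^1$, uniformly in $i$. The result has conditional mean $h_i$ and bounded variance. By Doob's inequality, the normalized martingale part of the sum is $O_P(d^{-1/2})$.

Lemma A.2 also gives
$$F_{i+1}(\lambda_{i+1})-F_{i+1}(\lambda_i)=\langle\lambda_{i+1}-\lambda_i,\hat y_{i+1}\rangle+O(d^{-2}).$$
Summing and using the uniform continuity of $\lambda'$ proves (9).

For a probability vector $\pi$, we have $\sum_a\pi_a(f_a-\log\pi_a)\le\log\sum_ae^{f_a}$, with equality when $\pi_a\propto e^{f_a}$. Given $\mathcal G_i$, the vector $W_i^\top X_{i+1}$ has law $\mathcal N(0,W_i^\top W_i)$. This proves (10). ∎

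**Lemma A.5.** *Let $z_a=e_a$ and $n<n'\le\alpha d$. Suppose that after round $n$ the arms are drawn from a fixed distribution $w$, independently of everything else. Then*
$$M_{n'}-M_n\succeq\frac1d\sum_{n\le i<n'}\mathrm{diag}\big(w_ac_a(i)\big)-o_P(1)I,\qquad c_a(i)\ge\max\Big\{\frac1{\bar\sigma_a^2},\ \frac{1-1/N_a(i)}{\sigma_a^2}\Big\}.$$

*Proof.* At $\lambda=\iota Q$, the solution of (2) is $g=g_0\otimes Q^{-1}$ and $E_a=c_aQ$, where
$$g_0^{-1}=I_q+\sum_aN_ac_a\gamma_a\gamma_a^\top,\qquad 1/c_a=\sigma_a^2+\gamma_a^\top g_0\gamma_a .$$
The bounds on $c_a$ follow from $\gamma_a^\top g_0\gamma_a\le\min\{\Gamma_{aa},1/(N_ac_a)\}$. The arm is independent of the centered context, so $h_i\ge\sum_aw_ac_aQ_{aa}$. By (8) and (9), the claimed inequality holds after taking the trace against any fixed $Q\succ0$. All the matrices are bounded, so it suffices to use $Q=xx^\top+\epsilon I$ with $x$ in a finite net of the sphere. ∎

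## B Proof of Theorem 4.1

### B.1 Part (i)

Run the ridge coin of a solution $(\lambda,y)$. Let $\zeta$ be a constant vector in a ball small enough that $\lambda(t)+\zeta$ stays in a compact set of multipliers. For $i=\lfloor td\rfloor$, write
$$\hat y(t)=\nabla F_i(\lambda_i),\qquad \hat y^\zeta(t)=\nabla F_i(\lambda_i+\zeta),\qquad e(t)=\hat y(t)-y(t).$$

Apply Lemma A.4 to the paths $\lambda+\zeta$ and $\lambda$. Inequality (10) is an equality for the second path, and $\mathrm{ent}_i$ is the same for both. For $T=i/d\le\alpha$, we obtain
$$F_i(\lambda_i+\zeta)-F_i(\lambda_i)\le\int_0^T\Big[H(\lambda+\zeta,\hat y^\zeta)-H(\lambda,\hat y)+\langle\lambda',\hat y^\zeta-\hat y\rangle\Big]dt+o_P(1).$$
Both sides are Lipschitz in $\zeta$. By a finite net, the error is uniform in $\zeta$ as well as in $T$.

Expand the integrand around $(\lambda(t),y(t))$. By (4), the terms linear in $\hat y^\zeta-y$ and $\hat y-y$ vanish, and $\nabla_\lambda H=y'$. Since $|\hat y^\zeta-\hat y|\le C|\zeta|$, the integrand is at most $\langle\zeta,y'\rangle+C|\zeta|^2+C|e|^2$. By Lemma A.2, the left side is at least $\langle\zeta,\hat y(T)\rangle-C|\zeta|^2$. Therefore
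$$\langle\zeta,e(T)\rangle\le C|\zeta|^2+C\int_0^T|e|^2dt+o_P(1).$$
As $e$ is bounded, we may take $\zeta=c\,e(T)$ for a small constant $c$. This gives $|e(T)|^2\le C\int_0^T|e|^2dt+o_P(1)$. Gronwall's inequality yields $\sup|e|=o_P(1)$, and (8) finishes the proof. ∎

### B.2 A Linking Lemma

**Lemma B.1.** *Let $\mathcal S,\mathcal Y\subset\mathbb R^m$ be compact convex sets with nonempty interiors. Let $\Phi\in C^1(\mathcal S\times\mathcal Y)$ satisfy $\nabla_s\Phi\in\mathcal Y$ and $\nabla_y\Phi\in\mathcal S$ everywhere. Put $\mathcal A(s,y)=\Phi(s,y)-\langle s,y\rangle$. For each continuous $\chi:\mathcal S\to\mathcal Y$, there is a point at which $\nabla\mathcal A=0$ and*
$$\mathcal A\ge a_0:=\min_s\mathcal A(s,\chi(s)).$$

*Proof.* Take interior points $s^\circ,y^\circ$. It suffices to treat $(1-\epsilon)\Phi+\epsilon(\langle s,y^\circ\rangle+\langle s^\circ,y\rangle)$, because limits of its critical points as $\epsilon\to0$ are critical for the original function. So assume that $\nabla\Phi$ takes values in a compact convex set $\mathcal C$ in the interior of $\mathcal Y\times\mathcal S$.

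The function
$$x\mapsto\min_{x'\in\mathcal S\times\mathcal Y}\Big\{\Phi(x')+\max_{b\in\mathcal C}\langle b,x-x'\rangle\Big\}$$
is a Lipschitz extension of $\Phi$ to $\mathbb R^{2m}$, with gradient in $\mathcal C$ almost everywhere. Mollify it at scale $\epsilon$ to obtain $\Phi_\epsilon$, and put $\mathcal A_\epsilon=\Phi_\epsilon-\langle s,y\rangle$. Every critical point of $\mathcal A_\epsilon$ satisfies $(y,s)\in\mathcal C$. On this set, $\Phi_\epsilon\to\Phi$ in $C^1$. It is thus enough to find a critical value of $\mathcal A_\epsilon$ that is at least $a_0-C\epsilon$.

Let $\Pi$ be the projection onto $\mathcal S$. Extend $\chi$ by
$$\tilde\chi(s)=\chi(\Pi s)-(s-\Pi s)/\epsilon .$$
We have $\nabla_y\Phi_\epsilon\in\mathcal S$, and $\langle s-b,s-\Pi s\rangle\ge|s-\Pi s|^2$ for all $b\in\mathcal S$. Starting from $(\Pi s,\chi(\Pi s))$ and changing one argument at a time gives
$$\mathcal A_\epsilon(s,\tilde\chi(s))\ge a_0-C\epsilon-C|s-\Pi s|+|s-\Pi s|^2/\epsilon\ge a_0-C'\epsilon \tag{11}$$
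for all $s\in\mathbb R^m$.

Consider the continuous maps $\psi=(\psi_1,\psi_2)$ from the ball $\{|x|\le R\}\subset\mathbb R^m$ to $\mathbb R^{2m}$ with $\psi(x)=(x,x)$ on the boundary. On the boundary,
$$\psi_2(x)-\tilde\chi(\psi_1(x))=(1+1/\epsilon)x+O(1/\epsilon),$$
which points outward when $R$ is large. By Brouwer's theorem, this vector field has a zero in the ball. So every $\psi$ meets the graph of $\tilde\chi$, and (11) gives
$$a_1:=\inf_\psi\max_x\mathcal A_\epsilon(\psi(x))\ge a_0-C'\epsilon .$$
The boundary values are at most $C(1+R)-R^2$, which is below $a_0-C'\epsilon$ for large $R$.

The general minimax principle (Willem, 1996, Theorem 2.9) says that if such a minimax value of a $C^1$ function exceeds the maximum of its boundary values, then there is a sequence along which the function tends to $a_1$ and its gradient tends to zero. Since $|\nabla\mathcal A_\epsilon|\to\infty$ at infinity, this sequence is bounded. Hence $a_1$ is a critical value. ∎

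### B.3 Part (ii)

**Proposition B.2.** *Let $\varphi\in C^1(\mathrm{Sym}_r)$ satisfy $c_0I\preceq\nabla\varphi\preceq C_0I$, where $0<c_0<C_0$. There is a solution of (4), with $M=\iota^*y(\alpha)$ and $Q=\nabla\varphi(M)$, such that under every rule, w.h.p.,*
$$\varphi(M_{\lfloor\alpha d\rfloor})\le\varphi(M)+\alpha\log K+1 .$$

*Proof.* **Step 1: a discrete action.** Fix a large integer $J$, and let $\Delta=\alpha/J$. Constants below do not depend on $J$. Identify $\mathrm{Sym}_p\times\mathbb R^K$ with the triples whose first component is zero. Note that $H$ does not depend on the component $S$ of the state.

The variables are $(Q,s_1,\dots,s_{J-1})$ and $(M,y_1,\dots,y_{J-1})$, where $s_j$ and $y_j=(v_j,N_j)$ lie in $\mathrm{Sym}_p\times\mathbb R^K$. Put $y_0=0$ and $\lambda_j=\iota Q+s_j+\dots+s_{J-1}$, so that $\lambda_J=\iota Q$. Define
$$\Phi=\varphi(M)+\Delta\sum_{j=1}^JH(\lambda_j,y_{j-1}),\qquad \mathcal A=\Phi-\mathrm{tr}(QM)-\sum_{j<J}\langle s_j,y_j\rangle .$$
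The domains are
$$\begin{aligned}
\mathcal S&:\quad c_0I\preceq Q\preceq C_0I,\qquad s_j/\Delta\in\{0\preceq\kappa\preceq C_2I\}\times[-C_2,C_2]^K,\\
\mathcal Y&:\quad |M|\le C_2,\qquad v_j\succeq0,\qquad 1+\mathrm{tr}\,v_j\le(1+C_1\Delta)^j,\qquad N_j\in[0,\alpha]^K .
\end{aligned}$$
The partial gradients are
$$\begin{aligned}
\nabla_M\Phi&=\nabla\varphi(M), &\nabla_{y_j}\Phi&=\Delta\nabla_yH(\lambda_{j+1},y_j),\\
\nabla_Q\Phi&=\Delta\sum_{i\le J}\iota^*\nabla_\lambda H(\lambda_i,y_{i-1}), &\nabla_{s_j}\Phi&=\Delta\sum_{i\le j}\nabla_{(\kappa,\nu)}H(\lambda_i,y_{i-1}).
\end{aligned}$$

By Lemma A.1(c), we can choose $C_1$, independently of $C_2$, so that $\mathrm{tr}\,\nabla_\kappa H\le C_1(1+\mathrm{tr}\,v)$. The matrix part of $\nabla_{s_j}\Phi$ is then positive semidefinite, with trace at most
$$C_1\Delta\sum_{i\le j}(1+C_1\Delta)^{i-1}=(1+C_1\Delta)^j-1 .$$
Its vector part lies in $[0,\alpha]^K$. Since $\mathrm{tr}\,v_j\le e^{C_1\alpha}$, Lemma A.1 shows that a large $C_2$ gives the remaining hypotheses of Lemma B.1.

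A critical point of $\mathcal A$ is an Euler scheme for (4) with $Q=\nabla\varphi(M)$. At such a point, since $\lambda_j$ is linear in $(Q,s)$,
$$\mathcal A=\varphi(M)+\Delta\sum_j\big(H-\langle\lambda,\nabla_\lambda H\rangle\big)(\lambda_j,y_{j-1})\le\varphi(M)+\alpha\log K. \tag{12}$$
The set of critical points is nonempty, compact and deterministic. Let $\varphi_J$ be the maximum of $\varphi(M)$ on it.

**Step 2: comparison with a sampling rule.** Write $F^j=F_{\lfloor j\Delta d\rfloor}$. All the $\lambda_j$ lie in a compact set $\mathcal K$ of multipliers that does not depend on $J$. Apply (9) to constant paths in a finite net of a neighborhood of $\mathcal K$. Then w.h.p., $|F_i-F^{j-1}|\le C\Delta$ on this neighborhood for all rounds $i$ in the $j$-th block. This difference has a Lipschitz gradient, so $|\nabla F_i-\nabla F^{j-1}|\le C\sqrt\Delta$ on $\mathcal K$. By (9) and (10), w.h.p.,
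$$F^j(\lambda)-F^{j-1}(\lambda)\le\Delta H\big(\lambda,\nabla F^{j-1}(\lambda)\big)+C\Delta^{3/2}\qquad(j\le J,\ \lambda\in\mathcal K). \tag{13}$$

Fix data for which (13) holds, and let $n=\lfloor\alpha d\rfloor$. Define $\chi(Q,s)$ by taking $M=M_n$ and letting $y_j$ be the $(v,N)$ part of $\nabla F^j(\lambda_{j+1})$. By Lemma A.2, $\chi$ is continuous. It takes values in $\mathcal Y$, provided that $C_1$ and then $C_2$ were chosen large enough. By (8) and $F^0=0$,
$$\begin{aligned}
\mathrm{tr}(QM_n)&=\sum_{j\le J}\big[F^j(\lambda_j)-F^{j-1}(\lambda_j)\big]+\sum_{j<J}\big[F^j(\lambda_{j+1})-F^j(\lambda_j)\big]\\
&\le\Delta\sum_{j\le J}H(\lambda_j,y_{j-1})-\sum_{j<J}\langle s_j,y_j\rangle+C\sqrt\Delta .
\end{aligned}$$
Thus $\mathcal A\ge\varphi(M_n)-C\sqrt\Delta$ on the graph of $\chi$. Lemma B.1 and (12) give
$$\varphi(M_n)\le\varphi_J+\alpha\log K+C\sqrt\Delta .$$

**Step 3: the limit.** The piecewise linear interpolations of the critical points attaining $\varphi_J$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge to a solution of (4), whose component $S$ is defined by integrating $\nabla_QH$. This solution satisfies $Q=\nabla\varphi(M)$ and $\varphi(M)=\lim\varphi_J$. Fix $J$ in the subsequence with $\varphi_J+C\sqrt\Delta\le\varphi(M)+1$. ∎

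We now prove Theorem 4.1(ii). The matrices $M_n$ lie in a fixed compact set. By part (i), this set also contains $\mathcal M(\alpha)$. For each point $M^\circ$ of a finite $\epsilon$-net of it, apply Proposition B.2 to
$$\varphi(M)=-\log\mathrm{tr}\exp\big(-(M-M^\circ)/\epsilon\big)+\mathrm{tr}(M-M^\circ).$$
Here $I\preceq\nabla\varphi\preceq(1+1/\epsilon)I$. On the compact set, $\epsilon\varphi(M)$ is within $C\epsilon$ of the smallest eigenvalue of $M-M^\circ$.

W.h.p. the conclusion of Proposition B.2 holds for all net points. Take one within $\epsilon$ of $M_n$. The corresponding $M\in\mathcal M(\alpha)$ satisfies $M\succeq M^\circ-C\epsilon I\succeq M_n-C'\epsilon I$. ∎

## C Proofs of Results in Section 2

Let $\tilde B$ be a $d\times q$ matrix with independent $\mathcal N(0,1/d)$ entries. In its polar decomposition $\tilde B=OT$, the frame $O$ is uniform and independent of $T$. Moreover,
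$$\mathbb E\|T-I\|_F^2\le\mathbb E\|T^2-I\|_F^2=q(q+1)/d. \tag{14}$$
The matrix $UB$ has the law of $(O\gamma_a)_a$.

### C.1 Proof of Theorem 2.1

Fix $\alpha<\alpha'<\alpha^\star$. Let $n=\lfloor\alpha d\rfloor$ and $n'=\lfloor\alpha'd\rfloor$. Follow the strategy for $n$ rounds, drawing arbitrary arms after it stops. Then draw uniformly until round $n'$. Let $\bar{\mathbb P}_\mu$ be the law of this experiment when $\beta_a=\tilde B\gamma_a$.

By Lemma A.5 and Theorem 4.1(ii), there is $c>0$ such that, w.h.p.,
$$M_n+2cI\preceq M_{n'}\preceq M+cI\qquad\text{for some }M\in\mathcal M(\alpha').$$
Since $\Psi(\alpha')\le1$, we get $D(M_n+cI,\theta)\le1$. So some $x$ in the closure of $\theta-\mathrm{Alt}(\theta)$ satisfies $x^\top M_nx+c|x|^2\le1$. Such an $x$ is bounded and bounded away from zero. Hence there are a deterministic finite set $\Theta_0\subset\mathrm{Alt}(\theta)$ and $\epsilon>0$ such that, w.h.p.,
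$$\min_{\theta'\in\Theta_0}(\theta-\theta')^\top M_n(\theta-\theta')\le1-\epsilon. \tag{15}$$

Integrate out $\tilde B$. The density of the first $n$ rounds becomes the $\mathcal N(Z\mu,\Sigma_n)$ density of $R$, multiplied by context densities and sampling probabilities that do not involve $\mu$. With $Y=Z^\top\Sigma_n^{-1}(R-Z\mu)$,
$$\log\frac{d\bar{\mathbb P}_\mu}{d\bar{\mathbb P}_{\mu-x}}=x^\top Y+\frac d2\,x^\top M_nx .$$
The inverse likelihood ratio has mean one, and $M_n$ is bounded. So $\bar{\mathbb E}_\mu e^{-x^\top Y}\le e^{Cd|x|^2}$ for all $x$. It follows that $|Y|\le L^{1/4}\sqrt d$ w.h.p.

Let $\mathcal E=\{\tau\le n,\ \hat a=a^*\}$. For $\mu'=\theta'\sqrt{2L/d}$ with $\theta'\in\Theta_0$, the PAC property gives $\bar{\mathbb P}_{\mu'}(\mathcal E)\le e^{-L}$. By (15), w.h.p. the log-likelihood ratio against one such $\mu'$ is at most $(1-\epsilon)L+CL^{3/4}$. Therefore
$$\bar{\mathbb P}_\mu(\mathcal E)\le o(1)+|\Theta_0|\,e^{-\epsilon L+CL^{3/4}}\to0 .$$

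Finally, let $\mathbb P^\circ=\mathbb E_U\mathbb P_{\mu,UB,\sigma}$, and couple $O$ with $OT$. On the first $n$ rounds, convexity and the chain rule give
$$\mathrm{KL}(\mathbb P^\circ,\bar{\mathbb P}_\mu)\le n\sum_a\frac{\mathbb E|(T-I)\gamma_a|^2}{2\sigma_a^2}\le C,$$
by (14). Data processing gives $\mathbb P^\circ(\mathcal E)\le(C+\log2)/\log(1/\bar{\mathbb P}_\mu(\mathcal E))\to0$. Thus $\mathbb P^\circ(\tau\le n)\le\delta+\mathbb P^\circ(\mathcal E)\to0$. ∎

### C.2 Proof of Proposition 2.2

Theorem 4.1(i) and (7) give $\Psi(\alpha)\le\alpha/\alpha_\sigma$. Apply Lemma A.5 from round zero with the classical optimal proportions, and then use Theorem 4.1(ii). The first bound on $c_a$ gives $\Psi(\alpha)\ge\alpha/\alpha_{\bar\sigma}$. The second gives $\Psi(\alpha)/\alpha\to1/\alpha_\sigma$ as $\alpha\to\infty$.

For $\alpha\le1$, we have $\|XX^\top/d-I\|\le C\sqrt\alpha$ w.h.p. Hence $\|\Sigma_n-\mathrm{diag}(\bar\sigma_{A_i}^2)\|\le C\sqrt\alpha$. Therefore $\Psi(\alpha)/\alpha\to1/\alpha_{\bar\sigma}$ as $\alpha\to0$. Replacing $\theta$ by $b\theta$ multiplies $\Psi$ by $b^2$, and all the claims follow. ∎

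## D Proofs of Results in Section 3

By scaling, assume $\sigma=1$. Put $\gamma=|\beta|$ and $k_*=\gamma^{-2}=(1-\rho^2)/\rho^2$. Encode the two arms by signs, and let $z\in\{\pm1\}^n$ be the sequence of draws. Put
$$m_n=z^\top\Sigma_n^{-1}z/d=(e_1-e_2)^\top M_n(e_1-e_2).$$
This is the information matrix of the scalar problem with $q=r=1$ and labels $\pm1$.

In that problem, write $\kappa=Q\gamma^2k$ and $t=N_1+N_2$. Equation (2) gives $E_1=E_2=Q(1-u)$, where $u\in(0,\min\{1,1/t\})$ solves $k=(1-u)(1-tu)/u$. Along a path,
$$-k'-(1-u)=u'(1-tu^2)/u^2. \tag{16}$$
The terminal condition $\kappa(\alpha)=Q$ means $k(\alpha)=k_*$, that is, $u(\alpha)=u_\alpha$. By (16), the integrand in (5) equals
$$\max_{x\ge0}\Big\{(1-u)\big(1+x+2\sqrt{2x/\pi}\big)+k'x\Big\}. \tag{17}$$

### D.1 Proof of Theorem 3.1

*Upper bound.* Take an admissible $u$, and apply (9) with $Q=1$ and $\nu=0$. Put $x=\gamma^2|W_i|^2$. For any sign $z_{i+1}$,
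$$\mathbb E\big[(z_{i+1}-\gamma W_i^\top X_{i+1})^2\,\big|\,\mathcal G_i\big]\le1+x+2\sqrt{2x/\pi}.$$
By (17), every rule satisfies $m_n\le\mathcal I(\alpha)+o_P(1)$. Also, $D(M_n,\theta)\le(\theta_1-\theta_2)^2m_n/4$. Theorem 4.1(i) now gives the upper bound on $\Psi$.

*Lower bound.* Fix $Q>0$. Proposition B.2 with $\varphi(M)=QM$ provides a solution of the scalar system with this $Q$. The function $H$ depends on $N$ only through $N_1+N_2$, so $\nu_1=\nu_2=:\nu$ along the solution. With $x=\gamma^2v$,
$$H=\nu+Q(1-u)(1+x)+\mathbb E_{m\sim\mathcal N(0,x)}\log\big(2\cosh(2Q(1-u)m)\big).$$
The equation for $\kappa$ reads
$$-Qk'=\partial_xH=Q(1-u)+2Q^2(1-u)^2\,\mathbb E\,\mathrm{sech}^2(2Q(1-u)m).$$
So $u$ is admissible, by (16). The right side decreases in $x$, so $x(t)$ maximizes $H+Qk'x$ over $x\ge0$. Since $\log(2\cosh b)\ge|b|$, this maximum is at least $\nu$ plus $Q$ times (17).

Lemma A.1(a) and $\int_0^\alpha(\nu+t\nu')\,dt=0$ now give
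$$Q\,\iota^*y(\alpha)=\int_0^\alpha\big(\langle\lambda,\nabla_\lambda H\rangle+\langle\lambda',y\rangle\big)dt\ge Q\,\mathcal I(\alpha)-\alpha\log2 .$$
By Theorem 4.1(i), the corresponding ridge coin satisfies $m_n\ge\mathcal I(\alpha)-(\alpha\log2)/Q-o_P(1)$.

It remains to control the common mean of the arms. Under this coin, the law of $(X_i,z_i)_i$ is unchanged when each pair is multiplied by a fixed sign. So $\mathbf 1^\top\Sigma_n^{-1}z$ has the law of $\epsilon^\top\Sigma_n^{-1}z$, where $\epsilon$ is an independent uniform sign vector. Its second moment is at most $n$.

In the basis $(e_1-e_2,\,e_1+e_2)$, the off-diagonal entry of $M_n$ is therefore $o_P(1)$. The second diagonal entry is at least $c$ w.h.p., by (7). Hence $D(M_n,\theta)=(\theta_1-\theta_2)^2m_n/4-o_P(1)$. Apply Theorem 4.1(ii) and let $Q\to\infty$. ∎

### D.2 Proof of Proposition 3.2

(i) The pairs $(X_i,z_i)$ are i.i.d. Let $b=\mathbb E[z_1X_1]$, so $|b|\le1$. Let $G=(k_*I+X^\top X/d)^{-1}$ and $\hat w=GX^\top z/d$. A superscript $(i)$ indicates that observation $i$ is removed. Put $\ell_i=(1+X_i^\top G^{(i)}X_i/d)^{-1}$. By Lemma A.3, $\ell_i\to1-u_\alpha$ in $L^2$. The leave-one-out identities are
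$$m_n=\frac1d\sum_i\ell_i\big(1-z_iX_i^\top\hat w^{(i)}\big),\qquad b^\top\hat w=\frac1d\sum_i\ell_i\,z_i\,b^\top G^{(i)}X_i .$$
The factors multiplying $\ell_i$ are bounded in $L^2$. Therefore
$$\mathbb Em_n=\alpha(1-u_\alpha)\big(1-\mathbb E\,b^\top\hat w^{(1)}\big)+o(1),\qquad \mathbb E\,b^\top\hat w=\alpha(1-u_\alpha)\,\mathbb E\,b^\top G^{(1)}b+o(1).$$
The second identity, applied to $n-1$ observations, gives $\mathbb E\,b^\top\hat w^{(1)}\ge-o(1)$. This proves the bound. A fair coin has $b=0$.

(ii) Since $\int_0^\alpha(u_\alpha-u)\,dt=\int_0^\alpha tu'\,dt$,
$$\mathcal I(\alpha)-\alpha(1-u_\alpha)=\inf_u\int_0^\alpha\Big[tu'+\frac2\pi\frac{u^2(1-u)^2}{(1-tu^2)u'}\Big]dt. \tag{18}$$
If $u(\alpha/2)\le u_\alpha/2$, the first term contributes at least $\alpha u_\alpha/4$. Otherwise, the arithmetic–geometric mean inequality on $[\alpha/2,\alpha]$ gives a positive bound that does not depend on $u$. So (18) is positive.

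Next take $u=u_\alpha e^{-4(\alpha-t)/\pi}$. Since $tu<1$, the integrand in (5) is at most $1-u/2$. Hence
$$\mathcal I(\alpha)\le\alpha-\tfrac\pi8u_\alpha\big(1-e^{-4\alpha/\pi}\big)<\alpha. \tag{19}$$

(iii) Let $A=\frac2\pi(1-u_\alpha)^2$. The integrand in (5) is at least $1-u+Au^2/u'\ge1-u'/(4A)$. So $\mathcal I(\alpha)\ge\alpha-\pi u_\alpha/(8(1-u_\alpha)^2)$. Together with (19) and $\alpha u_\alpha\to1$, this gives the expansion at infinity.

As $\alpha\to0$, we have $u_\alpha=\rho^2+O(\alpha)$. Let $A_0=\sqrt{2/\pi}\,\rho^2(1-\rho^2)$. The choice $u'=A_0/\sqrt{t+\alpha^2}$ shows that (18) is at most $(\frac43A_0+o(1))\alpha^{3/2}$.

Any $u$ with value $O(\alpha^{3/2})$ in (18) satisfies $t(u_\alpha-u(t))=O(\alpha^{3/2})$. So $u(t)=\rho^2+O(\alpha^{1/4})$ for $t\ge\alpha^{5/4}$. On this range, the integrand in (18) is at least $(2A_0-o(1))\sqrt t$. This gives the matching lower bound. ∎

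## E Proofs of Results in Section 5

**Lemma E.1.** *There is a countable list of plans such that $\inf\{\alpha_j:\omega\in\mathcal U_j\}\le\alpha^\star(\omega)$ for all $\omega$.*

*Proof.* Fix a rational $\bar\alpha$ and a parameter $\omega$ with $\alpha^\star(\omega)<\bar\alpha$. Choose $\alpha<\bar\alpha$ and $M\in\mathcal M(\alpha)$ with $D(M,\theta)>1$. The corresponding ridge coin gives $M_n\to M$. Since $D(M,\theta)>0$, every diagonal entry of $M$ is positive. By (7), $M\succ0$.

On the event $\|X\|^2\le Cd$, we have $\Sigma_n(\omega')\preceq(1+\epsilon)\Sigma_n(\omega)$ for all $\omega'$ in a deterministic neighborhood of $\omega$. By continuity of $D$, this coin and a small neighborhood form a plan. By the Lindelöf property, countably many such neighborhoods cover $\{\alpha^\star<\bar\alpha\}$. Take the union over $\bar\alpha$. ∎

**Lemma E.2.** *If $1\le L\le c_Kd$, then with probability at least $1-\delta/3$,*
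$$\Gamma\preceq\hat\Gamma\preceq\Gamma+2\hat\epsilon I,\qquad \sigma_a^2\le\hat\sigma_a^2\le\sigma_a^2+2\hat\epsilon,\qquad \hat\epsilon\le2(L/d)^{1/5}\max_a\bar\sigma_a^2 .$$

*Proof.* Regressing $\tilde X$ on $\tilde R$ gives
$$b_a=\chi_a\beta_a+\bar\sigma_a\sqrt{\chi_a/n_0}\;Y_a .$$
Here $n_0\chi_a\sim\chi^2_{n_0}$, and $Y_a$ is an independent centered Gaussian vector with covariance at most $I_d$. The vector $b_a'$ is an independent copy. Since $L\le n_0\le d$, Gaussian and chi-squared tail bounds give, with probability at least $1-\delta/3$,
$$\|\tilde\Gamma-\Gamma\|+\max_a|s_a^2-\bar\sigma_a^2|\le C_K\frac{\sqrt{dL}}{n_0}\max_a\bar\sigma_a^2\le C_K(L/d)^{1/4}\max_a\bar\sigma_a^2 .$$
The constant $C_K$ depends only on $K$. For small $c_K$, this bound is at most $\hat\epsilon$, and $\max_as_a^2\le2\max_a\bar\sigma_a^2$. The claims follow. ∎

### E.1 Proof of Theorem 5.1

Use the polar decomposition of Appendix C with $q=K$. By invariance, $\mathbb ET=c_dI$ for a scalar $c_d$. Since $\mathbb E\|T-I\|_F^2=2K(1-c_d)$, inequality (14) gives $c_d^2\ge1-(K+1)/d$. As $\mathbb E[\tilde B\mid O]=c_dO$, Jensen's inequality gives, for every matrix $Y$,
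$$\mathbb E\exp\langle O,Y\rangle\le\exp\big(\|Y\|_F^2/(2c_d^2d)\big). \tag{20}$$

Condition on a pilot that satisfies Lemma E.2. Then $\Sigma_n\preceq\hat\Sigma$. The error of $\hat\mu_a-\hat\mu_b$ is
$$\sum_ix_i\big(X_i^\top\beta_{A_i}+\sigma_{A_i}\varepsilon_i\big),\qquad x=\hat\Sigma^{-1}Z(d\hat M)^{-1}(e_a-e_b).$$
The ridge coin ignores rewards. The coin, the weights $x$ and the variance $V_{ab}$ are all invariant under rotations of the contexts. We may therefore replace $\beta_a$ by $O\gamma_a$, with $O$ independent of the contexts and arms, without changing the joint law of the error and $V_{ab}$.

Given the contexts and arms, (20) shows that the error is sub-Gaussian with variance proxy
$$x^\top\Sigma_nx/c_d^2\le x^\top\hat\Sigma x/c_d^2=V_{ab}/c_d^2. \tag{21}$$
So a given wrong arm passes (6) against $a^*$ with probability at most $\delta/(3K)$.

The pilot, the main stage and the fallback thus each contribute at most $\delta/3$ to the error probability. On a fixed instance, the critical value in fallback phase $j$ is $O(\sqrt j)$, while the noncentrality grows as $2^{j/2}$. Hence $\tau<\infty$ almost surely. ∎

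### E.2 Proof of Theorem 5.2

All estimates below depend on $B$ only through $\Gamma$. The pilot uses $o(d)$ draws. Each $\hat\theta_a-\theta_a$ is centered Gaussian with variance $O(L^{-3/4})$. Also, $j_{\max}\to\infty$.

*Length of the main stage.* Fix $\alpha>\alpha^\star$ and a plan $j$ with $\omega\in\mathcal U_j$ and $\alpha_j<\alpha$. By Lemma E.2,
$$\mathbb P(\hat\omega\notin\mathcal U_j)\le\delta+Ce^{-cL^{3/4}}=o(1/L).$$
The chosen horizon never exceeds $L$. So the main stage has expected length at most $(\alpha+o(1))d$.

*Success of the main stage.* Given a pilot that selects a plan, $D(\hat M,\hat\theta)\ge1+L^{-1/4}$ with probability at least $1-1/j_{\max}$. The gaps of $\hat\theta$ have relative error $O_P(L^{-3/8})$. So w.h.p. $D(\hat M,\theta)\ge1+L^{-1/4}/2$, which implies
$$(\mu_{a^*}-\mu_b)/\sqrt{V_{a^*b}}\ge\sqrt{2L}+cL^{1/4}\qquad(b\ne a^*).$$
On this scale, the threshold in (6) is $\sqrt{2L}+o(1)$. The estimation error is $O_P(1)$, by (21). The main stage therefore stops w.h.p.

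*Cost of the fallback.* In phase $j$, the critical value is at most $C\sqrt{L+j}$, because $L=o(d)$. The noncentrality of the best arm against any other is at least $c\sqrt{2^jL}$. So from some fixed phase onward, each phase stops with probability at least $3/4$. Phase lengths double, so the fallback has expected length $O(d)$. It uses fresh data and is entered with probability $o(1)$.

Altogether, $\mathbb E[\tau]\le(\alpha+o(1))d$. Letting $\alpha\downarrow\alpha^\star$ completes the proof. ∎
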